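# An improved synchronization threshold for undirected networks of nonlinearly coupled Chua oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical Chua oscillators on a connected undirected graph are coupled in the first coordinate by a static odd function lying in a sector. Global exponential synchronization is proved when the lower sector bound times the algebraic connectivity exceeds a constant that depends on the oscillator alone. This constant is strictly below the incremental passivity bound unless that bound is already necessary. In two benchmark examples it also beats the bound that the circle criterion gives for linear coupling. If the steeper diode slope is below $-1$, the constant is optimal on an explicit parameter region. Under the same restriction, and with a common input admitted, it is optimal to first order in the difference of the diode slopes whenever the linear error dynamics have a nondegenerate oscillatory instability.

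## 1. Introduction

Chua's circuit is a standard test case for chaos synchronization. A basic question is how strong a coupling in one coordinate must be to synchronize the circuits from all initial states. Two linearly coupled circuits were studied by Chua et al. (1992), and linearly coupled arrays by Wu and Chua (1995).

For nonlinear coupling in a sector $[k_1,k_2]$, Feketa et al. (2019) gave a criterion that requires an auxiliary matrix $\mathbf M$ to be Hurwitz. It restricts both the graph and the width of the sector. On undirected graphs, incremental passivity (Stan and Sepulchre, 2007; Scardovi et al., 2010) gives a better condition, which involves only $k_1$ and the algebraic connectivity $\lambda_2$. Recent dissipativity results cover memristive links (Lautenbacher et al., 2024) and heterogeneous nodes (Su et al., 2026).

Sharper frequency-domain tools are available when only one kind of nonlinearity is present. For linear coupling, the circle criterion (Khalil, 2002) can be applied to the diode. For linear agents with nonlinear coupling, there are criteria of circle type (Proskurnikov, 2014) and of Popov type (Proskurnikov and Matveev, 2015).

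The present paper treats both nonlinearities together, on undirected graphs. The idea of applying a Popov multiplier to the coupling is taken from the last-mentioned work. The diode, however, is not replaced by a quadratic constraint. Its worst-case contribution is kept in a scalar variational problem and estimated by averaging over the phase of the error. For the 20-node example of Feketa et al. (2019), their criterion requires $k_1\lambda_2>33.43$ and passivity requires $k_1\lambda_2>17.82$. Here $16.40$ is shown to suffice, while no threshold below $16.10$ is valid.

Section 2 states the problem. Section 3 contains the main theorem, explicit estimates of the threshold, results on its sharpness, and an example. Section 4 treats two oscillators, and Section 5 lists what remains open.

## 2. Problem Statement

Consider $N\ge2$ oscillators

$$
\begin{aligned}
\dot x_i&=\alpha(-x_i+y_i-f(x_i))-\sum_{j=1}^N\alpha_{ij}k(x_i-x_j)+u(t),\\
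\dot y_i&=x_i-y_i+z_i,\\
\dot z_i&=-\beta y_i-\gamma z_i,
\end{aligned}\tag{1}
$$

where $\alpha,\beta>0$, $\gamma\ge0$, $a<b<0$, and

$$f(x)=ax+(b-a)\operatorname{sat}x,\qquad \operatorname{sat}x=\tfrac12(|x+1|-|x-1|).$$

The weights $\alpha_{ij}=\alpha_{ji}\ge0$, with $\alpha_{ii}=0$, define a connected graph. The second smallest eigenvalue of its Laplacian is $\lambda_2$. The common input $u$ is bounded and continuous. The model of Feketa et al. (2019) has $u=0$ and $\alpha_{ij}\in\{0,1\}$.

Put $\mathbf x_i=(x_i,y_i,z_i)^T$ and $R=\sum_{i<j}|\mathbf x_i-\mathbf x_j|^2$. The aim is to find conditions under which there are $C,\mu>0$ with

$$R(t)\le Ce^{-\mu t}R(0),\qquad t\ge0.\tag{2}$$

Below, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, $[s]_\pm=\max\{\pm s,0\}$, and $C$ denotes constants that may change from line to line.

## 3. Synchronization Conditions

Let $\Delta=\alpha(b-a)$, $g=1+\gamma$ and $B=\beta+\gamma$. The difference $\xi=(e,\eta_1,\eta_2)^T$ of any two oscillator states satisfies

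$$\dot\eta=A_0\eta+\begin{bmatrix}1\\0\end{bmatrix}e,\qquad A_0=\begin{bmatrix}-1&1\\-\beta&-\gamma\end{bmatrix}.\tag{3}$$

The matrix $A_0$ is Hurwitz, and the transfer function from $e$ to $\eta_1$ is $G(s)=(s+\gamma)/(s^2+gs+B)$. With $\Omega=\omega^2$ one has $\alpha G(i\omega)-i\omega=X(\Omega)-iY(\Omega)/\omega$, where

$$
\begin{aligned}
D&=(B-\Omega)^2+g^2\Omega,& Q&=D+\alpha(\Omega+\gamma^2-\beta),\\
X&=\alpha(\gamma B+\Omega)/D,& Y&=\Omega Q/D.
\end{aligned}
$$

Define

$$d_s=X(0)=\frac{\alpha\gamma}{B},\qquad d_p=\max_{\Omega\ge0}X(\Omega).$$

Since $\operatorname{Re}(1/G(i\omega))\ge1$ for $\omega\neq0$, it holds that $d_p\le\alpha$. For $\gamma=0$ equality is attained at $\Omega=\beta$. Two further facts will be used:

$$X-d_s=\frac{\alpha\Omega\,[(1+2\gamma)B-\gamma g^2-\gamma\Omega]}{BD},\tag{4}$$

$$X'(\Omega)>0\quad\text{for }0\le\Omega<\beta-\gamma^2.\tag{5}$$

The first is a direct calculation. For the second, $X'$ has the sign of $D-(\gamma B+\Omega)D'$, which is strictly decreasing and equals $g^2\beta\gamma\ge0$ at $\Omega=\beta-\gamma^2$.

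### 3.1 Coupling with sector condition

**Assumption 1.** The function $k$ is odd and locally Lipschitz, and $k_1\le k(e)/e\le k_2$ for $e\ne0$. Here $k_1\ge0$, and $k_2=\infty$ is allowed.

All conditions will be expressed through the effective damping

$$d=k_1\lambda_2-\alpha(|a|-1).$$

In this notation, the incremental passivity condition is $d>d_p$.

For $q>0$ and $e\in H^1(\mathbb R)$, put $p=e+q\dot e$ and let $\eta$ be the square-integrable solution of (3). Define

$$
\delta(q)=\sup_{\|e\|=1}\int_{\mathbb R}\big(\alpha\eta_1p-q\dot e^2+\Delta[ep]_-\big)\,dt,\qquad d_*=\inf_{q>0}\delta(q).\tag{6}
$$

The number $d_*$ depends only on $\alpha,\beta,\gamma,\Delta$.

**Lemma 2.** Let $d>\delta(q)$. There are $c_1,c_2>0$ with the following property. If $T>0$, $\xi\in C^1[0,T]$ satisfies (3), and $\psi$ is a continuous function with $\psi(t)$ between $0$ and $\Delta e(t)$, then

$$
\int_0^T(\dot e+de+\psi-\alpha\eta_1)\,p\,dt\ \ge\ c_1\Big(|\xi(T)|^2+\int_0^T|\xi|^2dt\Big)-c_2|\xi(0)|^2.\tag{7}
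$$

*Proof.* For $e\in H^1(\mathbb R)$ let

$$J(e)=\int_{\mathbb R}\big(de^2+q\dot e^2-\alpha\eta_1p-\Delta[ep]_-\big)\,dt.$$

By (6), $J(e)\ge(d-\delta(q))\|e\|^2$. Young's inequality and $\|\eta\|\le C\|e\|$ also give $J(e)\ge\frac q2\|\dot e\|^2-C\|e\|^2$. A suitable convex combination of these estimates bounds $J(e)$ below by a positive multiple of $\|e\|_{H^1}^2$. As $\|\xi\|_{H^1}\le C\|e\|_{H^1}$, there is $c_1>0$ with

$$J(e)\ge c_1\big(\sup|\xi|^2+\|\xi\|^2\big).\tag{8}$$

Now extend the given $\xi$ from $[0,T]$ to $\mathbb R$, keeping (3) valid:

- For $t\le-1$, set $\xi=0$.
- On $[-1,0]$, steer $\xi$ from $0$ to $\xi(0)$ by a control $\dot e$ that depends linearly on $\xi(0)$. This is possible because $\beta>0$ makes the system controllable.
- For $t\ge T$, set $e(t)=e(T)\exp(-(t-T)/q)$, so that $p=0$.

Put $\psi=0$ outside $[0,T]$. Since $\psi p\ge-\Delta[ep]_-$ and $\int_{\mathbb R}e\dot e\,dt=0$, the integrand on the left of (7) has integral at least $J(e)$ over $\mathbb R$. It vanishes outside $[-1,T]$, and $[-1,0]$ contributes at most $c_2|\xi(0)|^2$. Hence (8) implies (7). $\square$

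To pass from one pair to the network, let Assumption 1 hold, let $d>d_*$, and fix $q$ with $d>\delta(q)$. For $x=(x_1,\dots,x_N)$ with mean $\bar x$, introduce

$$U(x)=\sum_{i<j}\alpha_{ij}\int_0^{x_i-x_j}k(s)\,ds-\frac{k_1\lambda_2}{2}\sum_i(x_i-\bar x)^2.$$

This function depends only on the differences $x_i-x_j$. The sector condition and the inequality $\sum_{i<j}\alpha_{ij}(x_i-x_j)^2\ge\lambda_2\sum_i(x_i-\bar x)^2$ therefore give

$$U\ge0,\qquad x\cdot\nabla U\ge0,\qquad\sum_i\partial_iU=0.\tag{9}$$

For $\xi=\mathbf x_i-\mathbf x_j$ and $\psi=\Delta(\operatorname{sat}x_i-\operatorname{sat}x_j)$, equation (1) yields

$$\dot e+de+\psi-\alpha\eta_1=-(\partial_iU-\partial_jU).$$

Multiply by $p$ and sum over all pairs $i<j$, adjacent or not. By the last relation in (9), the right-hand side becomes $-N(x\cdot\nabla U+q\dot U)$. Lemma 2, applied on an interval $[s,T]$, and (9) now give

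$$c_1\Big(R(T)+\int_s^TR\,dt\Big)\le c_2R(s)+NqU(x(s)).\tag{10}$$

Taking $s=0$ shows that $R$ is bounded in terms of a bound for $R(0)$. The coupling terms in (1) are thus bounded, and the solution exists for all $t\ge0$.

Along the solution, $U\le CR$. If $k_2<\infty$, this holds with one constant for all solutions. Otherwise it follows from the boundedness of $R$ and the local Lipschitz property of $k$. So (10) becomes

$$R(T)+\int_s^TR\,dt\le C_0R(s),\qquad 0\le s\le T.$$

The function $I(s)=\int_s^\infty R\,dt$ then satisfies $I\le-C_0\dot I$, whence $I(s)\le C_0R(0)e^{-s/C_0}$. For $T\ge1$, integrating $R(T)\le C_0R(s)$ over $s\in[T-1,T]$ gives $R(T)\le C_0I(T-1)$. For $T\le1$ one has $R(T)\le C_0R(0)$. This proves the main result.

**Theorem 3.** Let Assumption 1 hold and let

$$k_1\lambda_2>\alpha(|a|-1)+d_*.$$

Then every solution of (1) exists for all $t\ge0$ and satisfies (2). If $k_2<\infty$, the constants $C,\mu$ are independent of the initial state and of $u$. If $k_2=\infty$, they depend on these only through a bound for $R(0)$.

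The graph enters the condition only through $\lambda_2$, and the coupling only through $k_1$. In particular, $k$ need not be monotone. The gain over passivity comes from the term $q\dot U$: a static coupling has a potential, so it does no net work over a closed cycle.

### 3.2 Explicit estimates of the threshold

Choose $q,\Omega_0,r_1,r_2,r_3>0$ such that $\sigma=\Delta-\Delta^2q^2/(4r_1)>0$. Put $D_0=D(\Omega_0)$ and

$$
\begin{aligned}
h_1&=\frac{r_2\sigma-\Delta^2q^2\Omega_0/4}{r_2+\sigma},&
h_2&=\Delta q\sqrt{\frac{r_2\Omega_0}{r_2+\sigma}},\\
\bar n&=\frac{h_2-h_1\operatorname{arccot}(h_1/h_2)}{2\pi},&
\hat n&=\frac{\sqrt{h_1^2+h_2^2}-h_1}{2},
\end{aligned}
$$

$$c_0=\frac{D_0}{\Omega_0}\Big(\bar n+\frac{D_0(\hat n^2+\pi^2\bar n^2)}{4r_3\Omega_0^2}\Big),$$

where $\operatorname{arccot}$ takes values in $(0,\pi)$.

**Lemma 4.** The bound $\delta(q)\le\sup_{\Omega\ge0}(X-qY+m)$ holds for each of the functions

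$$m=\Delta q^2\Omega/4,\tag{11}$$

$$m=\frac{(\Omega-\Omega_0)^2\,[r_1(\Omega+g^2)+r_2+r_3]+c_0(\Omega+\Omega_0)}{D}.\tag{12}$$

In (11), $q>0$ is arbitrary.

*Proof.* Say that a quadratic functional of $e$ has symbol $m$ if it equals $\frac1{2\pi}\int m(\omega^2)|\hat e(\omega)|^2d\omega$. By Plancherel's theorem, the first two terms of the integral in (6) have symbol $X-qY$. It remains to bound $\Delta\int[ep]_-\,dt$. The inequality $-e^2-qe\dot e\le q^2\dot e^2/4$ gives (11).

For (12), let $w\in H^3(\mathbb R)$ solve $\ddot w+g\dot w+Bw=e$. Put $\omega_0=\sqrt{\Omega_0}$ and

$$
\begin{aligned}
\rho&=\ddot w+\Omega_0w,& E&=g\dot w+(B-\Omega_0)w,\\
\zeta&=\dot\rho+g\rho,& F&=(B-\Omega_0)\dot w-g\Omega_0w.
\end{aligned}
$$

Then $e=E+\rho$ and $\dot e=F+\zeta$. The vector $Z=(E,-F/\omega_0)^T$ satisfies

$$
\dot Z=\omega_0\begin{bmatrix}0&-1\\1&0\end{bmatrix}Z+\begin{bmatrix}g\\(\Omega_0-B)/\omega_0\end{bmatrix}\rho,
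\qquad |Z|^2=\frac{D_0}{\Omega_0}(\dot w^2+\Omega_0w^2).\tag{13}
$$

The vector multiplying $\rho$ has length $\sqrt{D_0}/\omega_0$.

*Pointwise estimate.* By Young's inequality, $-\Delta ep\le r_1\zeta^2-\sigma e^2-\Delta qeF$. Maximizing $-\sigma e^2-\Delta qeF-r_2(e-E)^2$ over $e$ gives

$$
\Delta[ep]_-\le r_1\zeta^2+r_2\rho^2+[\Psi(Z)]_+,\qquad
\Psi=\frac{(2r_2E-\Delta qF)^2}{4(r_2+\sigma)}-r_2E^2.\tag{14}
$$

As a quadratic form in $Z$, $\Psi$ has trace $-h_1$ and determinant $-h_2^2/4$. With a suitable origin of the polar angle $\theta$ of $Z$,

$$[\Psi]_+=|Z|^2n(\theta),\qquad n(\theta)=\tfrac12\Big[\sqrt{h_1^2+h_2^2}\,\cos2\theta-h_1\Big]_+.$$

The function $n$ has mean $\bar n$ and maximum $\hat n$.

*Averaging.* A primitive $s(\theta)$ of $n-\bar n$ is $\pi$-periodic and satisfies $s'\ge-\bar n$. It can therefore be chosen with $|s|\le\pi\bar n/2$. The function $S(Z)=|Z|^2s(\theta)$ is $C^1$ on $\mathbb R^2$, and

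$$|\nabla S|^2=(s'^2+4s^2)|Z|^2\le(\hat n^2+\pi^2\bar n^2)|Z|^2.$$

The rotation in (13) contributes $\omega_0(n-\bar n)|Z|^2$ to $\dot S$. Since $\int_{\mathbb R}\dot S\,dt=0$,

$$
\begin{aligned}
\int_{\mathbb R}[\Psi]_+dt&\le\bar n\|Z\|^2+\frac{\sqrt{D_0(\hat n^2+\pi^2\bar n^2)}}{\Omega_0}\,\|Z\|\,\|\rho\|\\
&\le\frac{c_0\Omega_0}{D_0}\|Z\|^2+r_3\|\rho\|^2.
\end{aligned}
$$

The symbols of $\|\rho\|^2$, $\|\zeta\|^2$ and $\frac{\Omega_0}{D_0}\|Z\|^2$ are

$$\frac{(\Omega-\Omega_0)^2}{D},\qquad\frac{(\Omega+g^2)(\Omega-\Omega_0)^2}{D},\qquad\frac{\Omega+\Omega_0}{D}.$$

Integrating (14) gives (12). $\square$

With (12) and $r_1=q$, the expression $D\,(\bar d-X+qY-m)$ is a polynomial of degree at most two in $\Omega$. A bound $d_*\le\bar d$ can then be checked by computing one discriminant.

**Proposition 5.** Always $d_*\le d_p$. If $d_p>d_s$, in particular if $\gamma=0$, then $d_*<d_p$.

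*Proof.* For $q\le2/\Delta$, (11) gives $\delta(q)\le\sup\,[X-q(Y-\Omega/2)]$. The function $Y-\Omega/2$ is bounded below, so letting $q\to0$ proves the first claim.

Let $d_p>d_s$. By (5), every maximizer of $X$ is positive and at least $\beta-\gamma^2$, so $Y\ge\Omega>0$ there. Thus $Y-\Omega/2$ has a positive lower bound on a neighbourhood of the maximizers. Outside this neighbourhood $X$ stays away from $d_p$, because $X\to0$ at infinity. Hence $\delta(q)<d_p$ for small $q$. $\square$

### 3.3 Sharpness and comparison with earlier conditions

Let $\mathbf b=(1,0,0)^T$ and

$$A(d)=\begin{bmatrix}-d&\alpha&0\\1&-1&1\\0&-\beta&-\gamma\end{bmatrix},\qquad P_d(s)=s+d-\alpha G(s),$$

so that $\mathbf b^T(sI-A(d))^{-1}\mathbf b=1/P_d(s)$. Take the linear coupling $k(e)=k_1e$ and a Laplacian eigenvector $v$ for $\lambda_2$. Then $\xi=\sum_iv_i\mathbf x_i$ satisfies $|\xi|^2\le CR$ and

$$\dot\xi=A(d)\xi-\Delta\mathbf b\sum_iv_i\operatorname{sat}x_i.$$

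The last term is bounded. Projecting onto an unstable mode and taking a large initial state gives the following obstruction.

**(O)** If $P_d$ has a zero with positive real part, then $R$ is unbounded for some solution with linear coupling and $u=0$.

Since $P_d(0)=d-d_s$, this applies whenever $d<d_s$. So the passivity bound is already necessary in the one case where Proposition 5 does not improve it.

For a fixed oscillator and graph, let $d_{\rm opt}$ be the best possible threshold. It is the infimum of all $\bar d$ such that, for every $u$ and every coupling satisfying Assumption 1 with $k_2<\infty$ and $d>\bar d$, estimate (2) holds with constants independent of the initial state. By Theorem 3, $d_{\rm opt}\le d_*$.

**Theorem 6.** Let $a<-1$. The following statements hold on every connected undirected graph.

(i) If $B\ge(\alpha/g+g/2)^2+\alpha\Delta$, or if $d_p=d_s$, then $d_{\rm opt}=d_*=d_s$.

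(ii) Suppose that $Q$ has two distinct real roots and that the larger one, $\Omega_h$, is positive. Put

$$d_h=X(\Omega_h),\qquad\varphi=\arctan\frac{\sqrt{\Omega_h}\,X'(\Omega_h)}{Y'(\Omega_h)},\qquad\varkappa_*=\frac{\tan\varphi-\varphi}{\pi}.$$

Then $d_h\le d_{\rm opt}\le d_*$. As $b\downarrow a$ with the other parameters fixed,

$$d_{\rm opt}=d_h+\varkappa_*\Delta+o(\Delta),\qquad d_*=d_h+\varkappa_*\Delta+o(\Delta).$$

The lower bounds $d_s$ and $d_h$ remain valid if only $u=0$ is admitted.

*Proof.* Since $a<-1$, every value of $d$ in a neighbourhood of $[0,\infty)$ is realized by a linear coupling with $k_1>0$. In particular, (O) gives $d_{\rm opt}\ge d_s$.

(i) If $d_p=d_s$, apply Proposition 5. Otherwise use (11) with $q=2/\Delta$. Writing $s=B-\Omega$,

$$qY-m=\frac{\Omega}{\Delta D}\big[s^2-(g^2+2\alpha)s+g^2B+2\alpha\gamma g\big].$$

The bracket is at least $g^2B-(\alpha+g^2/2)^2\ge g^2\alpha\Delta$. By (4), $X-d_s\le\alpha g^2\Omega/D\le qY-m$. Hence $d_*\le d_s$.

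(ii) From $Q(\Omega_h)=0$ it follows that $\Omega_h<\beta-\gamma^2$. By (5), $X'(\Omega_h)>0$ and $d_h>d_s$. Also $Y'(\Omega_h)>0$, so $0<\varphi<\pi/2$.

From $P_d(i\omega)=d-X+iY/\omega$ one obtains, at $\omega=\sqrt{\Omega_h}$,

$$P_{d_h}(i\omega)=0,\qquad P_{d_h}'(i\omega)=2Y'(\Omega_h)(1+i\tan\varphi).\tag{15}$$

This zero has derivative $-1/P'_{d_h}(i\omega)$ with respect to $d$, so it enters the right half-plane as $d$ decreases. By (O), $d_{\rm opt}\ge d_h$.

*Upper expansion.* Take $\Omega_0=\Omega_h$ and $q=X'(\Omega_h)/Y'(\Omega_h)$. The cubic $D\,(d_h-X+qY)$ has leading coefficient $q$, a double root at $\Omega_h$, and a positive value at $0$. It therefore equals $(\Omega-\Omega_h)^2(q\Omega+r)$ with $r>0$.

Fix $r_1,r_2,r_3$, independently of $\Delta$, so small that $r_1(\Omega+g^2)+r_2+r_3\le(q\Omega+r)/2$ for all $\Omega\ge0$. For small $\Delta$, (12) gives

$$X-qY+m\le d_h+\frac{c_0(\Omega+\Omega_h)-\frac r2(\Omega-\Omega_h)^2}{D}.$$

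The polynomial $\Omega+\Omega_h-2\Omega_hD/D_0$ is concave and vanishes at $\Omega_h$, so it is at most $C|\Omega-\Omega_h|$. As $D$ has a positive lower bound, it follows that

$$d_*\le d_h+2c_0\Omega_h/D_0+O(c_0^2).$$

Now $h_1=\Delta+O(\Delta^2)$ and $h_2=\Delta\tan\varphi+O(\Delta^2)$. Therefore $2c_0\Omega_h/D_0=\varkappa_*\Delta+O(\Delta^2)$, and $d_*\le d_h+\varkappa_*\Delta+O(\Delta^2)$.

*Lower expansion.* The construction uses worst-case switching, a classical idea in absolute stability (see Margaliot, 2006). Fix $0<\varkappa<\varkappa_*$, and put $d=d_h+\varkappa\Delta$ and $A_h=A(d_h)$. Consider

$$\dot\xi=\big(A_h-\Delta(\varkappa+\chi(t))\mathbf b\mathbf b^T\big)\xi.\tag{16}$$

Here $\chi$ has period $\pi/\omega+\tau\Delta$, with $\tau$ chosen below. On the first period it is the indicator of $\pi/2-\varphi<\omega t<\pi/2$. The monodromy matrix of (16) is

$$e^{A_h\pi/\omega}(I+\Delta H)+O(\Delta^2),\qquad H=\tau A_h-\int_0^{\pi/\omega}(\varkappa+\chi)\,e^{-A_ht}\mathbf b\mathbf b^Te^{A_ht}dt.$$

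The matrix $e^{A_h\pi/\omega}$ equals $-I$ on the invariant plane of $\pm i\omega$, and its third eigenvalue is positive. By first-order perturbation of a semisimple eigenvalue (Kato, 1995, Theorem II.5.4), two Floquet multipliers equal $-1-\Delta\nu+o(\Delta)$. Here $\nu$ runs over the eigenvalues of the compression of $H$ to this plane by the spectral projection.

Let $A_h\mathbf r=i\omega\mathbf r$ with $\mathbf b^T\mathbf r=1$, and identify the point $\operatorname{Re}(z\mathbf r)$ of the plane with $z\in\mathbb C$. The residue of $1/P_{d_h}$ at $i\omega$ shows that $\mathbf b$ projects to $2/P'_{d_h}(i\omega)$. By (15), this number is $\varrho e^{-i\varphi}$ with $\varrho>0$. The compression therefore maps $z=1$ to

$$i\tau\omega-\varrho\int_0^{\pi/\omega}(\varkappa+\chi)\cos(\omega t)\,e^{-i(\omega t+\varphi)}dt.$$

Choose $\tau$ so that this number is real. It is then an eigenvalue, and integration gives

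$$\nu=\frac{\varrho\pi\cos\varphi}{2\omega}(\varkappa_*-\varkappa)>0.$$

So (16) has an unbounded solution $\xi$ for all small $\Delta$.

It remains to realize (16) in the network. Choose a smooth periodic $x^\circ$ with $|x^\circ|<1$ on the intervals where $\chi=1$, and $x^\circ>1$ outside their closures. Let $(y^\circ,z^\circ)$ be the periodic response to $x^\circ$, and define $u$ so that $\mathbf x_i=\mathbf x^\circ$ for all $i$ solves (1).

Take linear coupling and the initial states $\mathbf x^\circ(0)+\varepsilon v_i\xi(0)$. The function $\operatorname{sat}$ is Lipschitz, and $\operatorname{sat}'(x^\circ(t))=\chi(t)$ for almost all $t$. By Gronwall's inequality and dominated convergence, $(\mathbf x_i(t)-\mathbf x^\circ(t))/\varepsilon\to v_i\xi(t)$ as $\varepsilon\to0$. Estimate (2) would thus force $\xi$ to decay, a contradiction. Hence $d_{\rm opt}\ge d_h+\varkappa\Delta$ for small $\Delta$, and $\varkappa<\varkappa_*$ was arbitrary. $\square$

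The slopes of $f$ are often interchanged, so that the steeper one is the inner one. Theorem 3 is unaffected, since it uses only that the difference quotients of $f$ lie in $[a,b]$. Theorem 6 also persists: replace (O) by linearization at the origin, and exchange the two regions in the choice of $x^\circ$.

**The circle criterion.** For linear coupling, this criterion requires $1+\Delta\operatorname{Re}(1/P_d(i\omega))>0$, and hence

$$(d-X)(d-X+\Delta)+Y^2/\Omega>0\quad\text{for all }\Omega>0.\tag{17}$$

In the setting of Theorem 6(ii), put $d=d_h+\varkappa\Delta$ and $\Omega=\Omega_h+s\Delta\sqrt{\Omega_h}/Y'(\Omega_h)$. Divided by $\Delta^2$, the left side of (17) tends to $(\varkappa+\frac12-s\tan\varphi)^2+s^2-\frac14$. Its minimum over $s$ is negative for $0\le\varkappa<(\sec\varphi-1)/2$. Comparing derivatives in $\varphi$ shows that $(\sec\varphi-1)/2>\varkappa_*$. In this setting and for small $\Delta$, Theorem 3 therefore improves on the circle criterion even for linear coupling.

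**The matrix criterion.** For $\alpha_{ij}\in\{0,1\}$ and $k_2<\infty$, Feketa et al. (2019) require that

$$\mathbf M=\begin{bmatrix}\alpha(|a|-1)I-W&\alpha I\\ I&-\mu_0I\end{bmatrix},\qquad W=k_1K-(k_2-k_1)\mathcal A_1-k_2\mathcal A_2,$$

be Hurwitz. The blocks are indexed by $2,\dots,N$, and $K$ is the diagonal matrix of degrees. The matrices $\mathcal A_1$ and $\mathcal A_2$ have zero diagonal and off-diagonal entries $\alpha_{ij}$ and $|\alpha_{ij}-\alpha_{1j}|$, respectively. The number $-\mu_0$ is the spectral abscissa of $A_0$, so $\mu_0\le g/2$.

**Proposition 7.** Let $\mathbf M$ be Hurwitz. If $\gamma\le1$ or $d>d_s$, then $d>d_p$, and Theorem 3 applies.

*Proof.* Put $\epsilon_i=|v_i-v_1|$ for $i\ge2$, so that $\epsilon\ne0$. Subtracting the first row of the Laplacian eigenvalue equation from the $i$-th gives $(K_{ii}+\alpha_{1i}-\lambda_2)\epsilon_i\le(\mathcal A_2\epsilon)_i$. Hence $W\epsilon\le k_1\lambda_2\epsilon$ entrywise, and

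$$\mathbf M\begin{bmatrix}\epsilon\\\epsilon/\mu_0\end{bmatrix}\ge\begin{bmatrix}(\alpha/\mu_0-d)\epsilon\\0\end{bmatrix}.$$

Since $\mathbf M$ is Metzler and Hurwitz, $-\mathbf M^{-1}\ge0$, so the right-hand side cannot be nonnegative. Thus $d>\alpha/\mu_0\ge2\alpha/g$.

This settles the case $\gamma\le1$, because $d_p\le\alpha$. If $\gamma>1$ and $d_p=d_s$, there is nothing to prove. If $\gamma>1$ and $d_p>d_s$, then (4) gives $B>\gamma g^2/(1+2\gamma)\ge(g-\frac12)^2/2$. With $s=B-\Omega$ it follows that

$$D-\tfrac g2(\gamma B+\Omega)=s^2-g(g-\tfrac12)s+\tfrac12g^2B\ge0,$$

which means $d_p\le2\alpha/g<d$. $\square$

Some proviso is needed for $\gamma>1$, because the matrix criterion itself can fail there. Take $N=2$, $\alpha=\beta=1$, $\gamma=3$, $a=-0.6$ and $k(e)=0.15e$. Then $\mu_0=2$ and $\mathbf M$ is Hurwitz, yet $d=0.7<0.75=d_s$, so (O) applies. The cause is the estimate $|e^{A_0t}|\le e^{-\mu_0t}$ used in its derivation, which need not hold for non-normal $A_0$.

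### 3.4 Numerical example

**Example 1.** The first example of Feketa et al. (2019) has $\alpha=15.61$, $\beta=25.581$, $\gamma=0$, $a=-1.142$ and $b=-0.715$. Thus $\Delta=6.66547$ and $k_1\lambda_2=d+2.21662$. In (12) choose

$$q=r_1=0.12,\qquad\Omega_0=24.2,\qquad r_2=14,\qquad r_3=1.5.$$

Then $\sigma\approx5.3326$, $h_1\approx3.6615$, $h_2\approx3.3484$, $\bar n\approx0.10124$, $\hat n\approx0.6501$, and $c_0<0.114$. With $s=\Omega-24.2$,

$$D\,(14.18-X+qY-m)\ge0.22176\,s^2+0.051402\,s+0.1324>0,$$

up to a rounding error below $10^{-6}$ in the linear coefficient. Hence $d_*\le14.18$.

Theorem 6(ii) applies with $d_h\approx13.892$. Inequality (17) fails at $\Omega=24.42$ for all $d\in[d_h,14.45]$. The resulting thresholds are as follows.

| Criterion | Threshold for $k_1\lambda_2$ |
|---|---|
| Feketa et al. (2019) | at least $33.43$ |
| Incremental passivity | $17.83$ |
| Circle criterion (linear coupling only) | at least $16.66$ |
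| **Theorem 3** | **at most $16.40$** |
| Any valid criterion, even with $u=0$ | at least $16.10$ |

The new condition is within 2% of the optimum on every connected undirected graph.

On the complete graph with $N=20$, any $k_1\ge0.82$ suffices. For $k(e)=k_1e+\arctan e$ on that graph, the matrix criterion needs $k_1>2.70$. On a ring with $N\ge5$ it fails for every coupling, because the row sums of $W$ are nonpositive. Theorem 3 applies there as soon as $k_1\ge4.1/\sin^2(\pi/N)$.

## 4. Synchronization of two oscillators

Two oscillators may be coupled mutually with unit weight ($\ell=2$), or only one of them may receive the coupling term ($\ell=1$).

**Corollary 8.** Under Assumption 1, the conclusion of Theorem 3 holds for two oscillators if

$$\ell k_1>\alpha(|a|-1)+d_*.\tag{18}$$

For $\gamma=0$, the right-hand side is strictly smaller than $\alpha|a|$. If in addition $a<-1$ and $\beta\ge(\alpha+\frac12)^2+\alpha\Delta$, it equals $\alpha(|a|-1)$.

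*Proof.* In both cases the error satisfies

$$\dot e+de+\psi-\alpha\eta_1=-\ell\,(k(e)-k_1e),\qquad d=\ell k_1-\alpha(|a|-1).$$

Lemma 2 gives (10) with $NU$ replaced by $\ell\int_0^e(k(s)-k_1s)\,ds$, and the rest of the argument is unchanged. The last two claims follow from Proposition 5 and Theorem 6(i). $\square$

The earlier two-oscillator results discussed in Section 4 of Feketa et al. (2019) assume $\gamma=0$ and a linear gain larger than $\alpha|a|$. Condition (18) is strictly weaker and admits nonlinear coupling.

**Example 2.** The second example of that paper has $\alpha=10$, $\beta=15$, $\gamma=0.1$, $a=-1.31$, $b=-0.75$ and $\ell=2$. Choose $q=r_1=0.17$, $\Omega_0=13.8$, $r_2=7$ and $r_3=1.5$. Then $\sigma=4.2672$, $h_1\approx2.3736$, $h_2\approx2.7875$, $\bar n\approx0.11672$, $\hat n\approx0.6438$, and $c_0<0.168$. With $s=\Omega-13.8$,

$$D\,(7.76-X+qY-m)\ge0.518\,s^2+0.34762\,s+0.1749>0.$$

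Thus $d_*\le7.76$, and $k_1>5.43$ suffices.

The gain required in that paper is about $21.28$, and passivity requires about $6.10$. Inequality (17) fails at $\Omega=13.9$ for all $k_1\in[5.43,5.55]$. Since $d_h\approx7.1505$, no threshold below $5.12$ is valid.

## 5. Conclusion and Outlook

For Chua networks on connected undirected graphs with static sector coupling, global synchronization follows from a scalar variational inequality that does not involve the graph. The resulting threshold improves the passivity bound whenever that bound is not already necessary. For $a<-1$, it is exact in the region of Theorem 6(i). With common inputs admitted, it is also exact to first order in $\Delta$ in the setting of Theorem 6(ii).

The exact threshold in the two examples remains open within the stated intervals. The proof uses the potential $U$, so it does not cover time-varying links or directed graphs, although the matrix criterion can be formulated for the latter. Whether the passivity bound can be improved in those settings is a natural next question.
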